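# Local Nonglobal Minima of Trust Region Subproblems without the Secular Equation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Salahi, Taati and Wolkowicz proved that the Lagrange multiplier of a local non-global minimizer (**LNGM**) of the trust region subproblem (**TRS**) is the second largest real eigenvalue of a $2n\times 2n$ pencil, and that an eigenvector yields the minimizer. Their proof, like the later ones we know of, rests on Martínez's analysis of the secular function.

We give a short, self-contained proof of the full theorem. Subtracting two stationarity equations shows that a stationary point with a larger multiplier than the **LNGM** has a positive definite Lagrangian Hessian, and so is the global minimizer. The proof needs no spectral decomposition, no secular function and no discussion of the hard case.

**Classification code:** 90C20, 90C26, 90C46, 65F15

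## 1 Introduction

This note concerns the *trust region subproblem*

$$
\min\ q(x):=x^TAx+2a^Tx\qquad\text{s.t.}\quad \|x\|^2\le\delta, \tag{TRS}
$$

where $A$ is a real symmetric $n\times n$ matrix, $a\in\mathbb R^n$ and $\delta>0$. A local minimizer that is not global is called a **LNGM**. Such a point can become optimal when a linear inequality is added to **TRS**, so algorithms for the extended problem need to find it.

The global minimizers of **TRS** were characterized in [5, 8, 11]. Martínez [7] showed that there is at most one **LNGM**. Adachi et al. [1], reviving an approach of [4], obtained the multiplier of a global minimizer on the boundary as the largest real eigenvalue of the pencil

$$
M(\lambda)=\begin{bmatrix}-I&A+\lambda I\\ A+\lambda I&-\frac1\delta aa^T\end{bmatrix}.
$$

Salahi, Taati and Wolkowicz [10, Theorem 2.4] then proved that the multiplier of the **LNGM** is the second largest real eigenvalue. Wang, Song and Xia [13, Corollary 3.3] gave another derivation. Rontsis, Goulart and Nakatsukasa [9, Theorem 2] used the argument principle to include the nonreal eigenvalues in the ranking.

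These three proofs work with the eigenvalues $\lambda_1\le\lambda_2\le\cdots$ of $A$ and the secular function $\phi(\lambda)=\|(A+\lambda I)^{-1}a\|^2$. They take the following facts from [7]:

- $\lambda_1$ is simple, and its eigenvector is not orthogonal to $a$;
- the multiplier of the **LNGM** lies in $(-\lambda_2,-\lambda_1)$;
- $\phi'$ is nonnegative at that multiplier.

They then count the roots of $\phi=\delta$, relate these roots to $\det M$, and treat the pole $-\lambda_1$ separately.

In this note we avoid all of these steps. Beyond linear algebra and compactness, we use only the Lagrange multiplier rule and the fact that local minima of convex problems are global. The step that appears to be new is the proof of Lemma 2.2, which takes the place of the secular analysis. The sources of the other ingredients are given in Remark 2.1.

### 1.1 Notation and Preliminaries

Write

$$
A_\lambda:=A+\lambda I,\qquad S:=\{x\in\mathbb R^n:\|x\|^2=\delta\}.
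$$

The symbols $\succeq0$ and $\succ0$ mean positive semidefinite and positive definite. If $M(\lambda)y=0$ with $y\ne0$, then $\lambda$ is an *eigenvalue* of the pencil and $y$ is an *eigenvector*.

We call $(x,\lambda)\in S\times\mathbb R$ a *stationary pair* if $A_\lambda x=-a$. Since $x\neq0$, the point $x$ determines its multiplier $\lambda$. For such a pair, the Lagrangian $q(u)+\lambda(\|u\|^2-\delta)$ has gradient zero at $x$, has Hessian $2A_\lambda$, and equals $q$ on $S$. Hence

$$
q(u)-q(x)=(u-x)^TA_\lambda(u-x)\qquad\text{for all }u\in S. \tag{1.1}
$$

The next lemma carries positivity from a hyperplane to the whole space.

**Lemma 1.1.** *Let the symmetric matrix $G$ be positive definite on $x^\perp$. Suppose that $Gd=tx$, where $d^Tx>0$ and $t\ge0$. Then $G\succeq0$. If $t>0$, then $G\succ0$.*

*Proof.* Every vector has the form $v+sd$ with $v\in x^\perp$ and $s\in\mathbb R$, and

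$$
(v+sd)^TG(v+sd)=v^TGv+s^2\,t\,d^Tx. \qquad\square
$$

If **TRS** has a local minimizer in the open ball, then $A\succeq0$, the problem is convex, and there is no **LNGM**. So when a **LNGM** exists, every local minimizer lies on $S$ and, by the multiplier rule, belongs to a stationary pair. A global minimizer exists by compactness. The following therefore assumes only that a **LNGM** exists.

**Assumption 1.1.** *Throughout, $x^*$ is a **LNGM** and $x_g$ is a global minimizer of **TRS**. Their stationary pairs are $(x^*,\lambda^*)$ and $(x_g,\lambda_g)$, and $T:=(x^*)^\perp$.*

### 1.2 Outline

Section 2 proves two lemmas on the **LNGM** and then the main result, Theorem 2.1. Section 3, which is not needed for that proof, obtains some known refinements by the same method. Section 4 concludes.

## 2 On the LNGM of TRS

### 2.1 The Hessian and the Multiplier of a LNGM

**Lemma 2.1 (Hessian at a LNGM).** *The matrix $A_{\lambda^*}$ is nonsingular and is positive definite on $T$. Hence $A_\lambda$ is positive definite on $T$ for every $\lambda\ge\lambda^*$.*

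*Proof.* Put $Q(w):=w^TA_{\lambda^*}w$ and $h:=x_g-x^*$. By (1.1), $Q(h)=q(x_g)-q(x^*)<0$.

Fix $0\ne v\in T$. For $w\ne0$, the reflection of $x^*$ in the hyperplane $w^\perp$ is

$$
u(w):=x^*-s(w)\,w\in S,\qquad s(w):=\frac{2w^Tx^*}{\|w\|^2}.
$$

It tends to $x^*$ as $w\to v$. By local minimality and (1.1), every $w$ in some open ball $U$ about $v$ satisfies

$$
0\le q(u(w))-q(x^*)=s(w)^2\,Q(w).
$$

Thus $Q\ge0$ on $U\setminus T$, and by continuity on $U$. For small $\varepsilon>0$ we get

$$
0\le Q(v+\varepsilon h)+Q(v-\varepsilon h)=2Q(v)+2\varepsilon^2Q(h)<2Q(v).
$$

This proves positive definiteness on $T$.

If $A_{\lambda^*}d=0$ with $d\ne0$, then $d\notin T$, and we may take $d^Tx^*>0$. Lemma 1.1 with $t=0$ gives $A_{\lambda^*}\succeq0$, contrary to $Q(h)<0$. $\square$

**Lemma 2.2 (Larger Multipliers).** *There is exactly one stationary pair $(x,\lambda)$ with $\lambda>\lambda^*$, namely $(x_g,\lambda_g)$. Moreover, $A_{\lambda_g}\succ0$.*

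*Proof.* Let $(x,\lambda)$ be any stationary pair, and put $d:=x^*-x$. Subtracting the two stationarity equations, and using $\|x\|=\|x^*\|$, we obtain

$$
A_\lambda d=(\lambda-\lambda^*)\,x^*,\qquad d^Tx^*=\tfrac12\,d^Td. \tag{2.1}
$$

Suppose that $\lambda>\lambda^*$. Then $d\ne0$, so $d^Tx^*>0$, and Lemmas 1.1 and 2.1 give $A_\lambda\succ0$. By (1.1), $x$ is the unique minimizer of $q$ on $S$. Therefore $(x,\lambda)=(x_g,\lambda_g)$.

Conversely, for the pair $(x_g,\lambda_g)$, equations (1.1) and (2.1) give

$$
0<q(x^*)-q(x_g)=d^TA_{\lambda_g}d=\tfrac12(\lambda_g-\lambda^*)\|d\|^2. \tag{2.2}
$$

So $\lambda_g>\lambda^*$. $\square$

### 2.2 The LNGM and the Generalized Eigenvalue Problem

**Theorem 2.1 (Eigenvalue Characterization of LNGM, [10, Theorem 2.4]).** *The multiplier $\lambda^*$ of a **LNGM** $x^*$ is the second largest real eigenvalue of $M(\lambda)$. Every eigenvector $(y_1,y_2)\in\mathbb R^n\times\mathbb R^n$ for $\lambda^*$ satisfies*

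$$
a^Ty_2\ne0,\qquad x^*=-\frac{\delta}{a^Ty_2}\,y_1 .
$$

*Proof.* The equation $M(\lambda)y=0$ reads

$$
A_\lambda y_2=y_1,\qquad A_\lambda y_1=\frac{a^Ty_2}{\delta}\,a. \tag{2.3}
$$

Let $(x,\lambda)$ be $(x^*,\lambda^*)$ or $(x_g,\lambda_g)$. By Lemmas 2.1 and 2.2, $A_\lambda$ is nonsingular. The vector $y=(x,A_\lambda^{-1}x)$ has $a^Ty_2=-x^Tx=-\delta$, so it solves (2.3). Thus $\lambda^*<\lambda_g$ are both eigenvalues.

Now let $\lambda\ge\lambda^*$ be any real eigenvalue, with a real eigenvector $y$. By (2.3),

$$
y_1^Ty_1=y_2^TA_\lambda y_1=(a^Ty_2)^2/\delta. \tag{2.4}
$$

Suppose that $a^Ty_2=0$. Then $y_1=0$, so $y_2\ne0$ and $A_\lambda y_2=0$. Since $A_{\lambda^*}$ is nonsingular, $\lambda>\lambda^*$. Also

$$
0=y_2^TA_\lambda x^*=y_2^T\big((\lambda-\lambda^*)x^*-a\big)=(\lambda-\lambda^*)\,y_2^Tx^*.
$$

So $y_2$ is a nonzero null vector of $A_\lambda$ in $T$, which contradicts Lemma 2.1.

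Hence $a^Ty_2\ne0$, and we can set $x:=-\delta y_1/(a^Ty_2)$. By (2.3) and (2.4), $(x,\lambda)$ is a stationary pair. If $\lambda>\lambda^*$, then $\lambda=\lambda_g$ by Lemma 2.2, so $\lambda_g$ is the only real eigenvalue above $\lambda^*$. If $\lambda=\lambda^*$, then $x=-A_{\lambda^*}^{-1}a=x^*$. $\square$

**Remark 2.1.** Several ingredients above come from earlier work.

1. Identity (1.1) and its use along chords of $S$ belong to the classical proof of the global optimality conditions [8, 11]. Reflections are also used in [6], to improve a non-global stationary point.
2. The statement of Lemma 2.1 is known. Nonsingularity is due to Martínez [7], and definiteness on $T$ to Wang and Xia [14]; see also [12, Theorem 3.2]. The closest proof is that of Ai, Zhang and Yuan [2, Lemmas 2.12 and 2.17]. They start from the second order necessary conditions and apply (1.1) along a curve built from an eigenvector with negative eigenvalue.
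3. The identity in (2.2) goes back to Gander [3]; see [13, Remark 3.1]. The ordering of multipliers in Lemma 2.2 is derived from the secular function in the proof of [13, Theorem 3.1].
4. The rescaling of an eigenvector to a stationary point follows [1, 10].

## 3 Uniqueness, Multiplicity and Nonreal Eigenvalues

Martínez's uniqueness theorem was not used above, and it now follows at once.

**Corollary 3.1 (Uniqueness, [7]).** *The problem **TRS** has at most one **LNGM**.*

*Proof.* Given two, label their stationary pairs $(x^*,\lambda^*)$ and $(x,\lambda)$ so that $\lambda\ge\lambda^*$. Since $x$ is not a global minimizer, Lemma 2.2 forces $\lambda=\lambda^*$. Then $x=x^*$, because $A_{\lambda^*}$ is nonsingular. $\square$

The ranking in Theorem 2.1 is unchanged if eigenvalues are counted with multiplicity. It is also unchanged if nonreal eigenvalues are included and ordered by real part. Both facts follow from [9, Theorem 2] together with [14]. We prove them directly.

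**Theorem 3.1 (The Two Rightmost Eigenvalues).**

1. *$\lambda^*$ and $\lambda_g$ are simple roots of $\det M(\lambda)$.*
2. *Every other eigenvalue has real part less than $\lambda^*$.*

*Proof.* 1. Let $(x,\lambda)$ be either of the two pairs. The proof of Theorem 2.1 shows that $y=(x,A_\lambda^{-1}x)$ spans the null space of the symmetric matrix $M(\lambda)$. Its adjugate is therefore $c\,yy^T$ with $c\ne0$. Jacobi's formula gives

$$
(\det M)'(\lambda)=c\,y^TM'(\lambda)y=2c\,x^Ty_2=2c\,y_2^TA_\lambda y_2.
$$

At $\lambda_g$ this is nonzero because $A_{\lambda_g}\succ0$. If it vanished at $\lambda^*$, we would have $0\neq y_2\in T$ and $y_2^TA_{\lambda^*}y_2=0$, contrary to Lemma 2.1.

2. By Theorem 2.1, it suffices to exclude an eigenvalue $\lambda=\lambda^*+\sigma+i\tau$ with $\sigma\ge0$ and $\tau\ne0$. For such a $\lambda$ the matrix $A_\lambda$ is nonsingular, so (2.3) forces $a^Ty_2\ne0$.

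Equation (2.4) remains valid over $\mathbb C$, with transposes taken without conjugation. Thus $x:=-\delta y_1/(a^Ty_2)$ satisfies $A_\lambda x=-a$ and $x^Tx=\delta$, and $d:=x^*-x$ satisfies (2.1). In particular $d\ne0$. The number $\bar d^{\,T}A_\lambda d=(\lambda-\lambda^*)\,\overline{d^Tx^*}$ has imaginary part $\tau\|d\|^2\ne0$, so $d^Tx^*\ne0$.

Write $z:=d/(d^Tx^*)=p+iw$ with $p,w$ real. Then $p^Tx^*=1$ and $w\in T$, and (2.1) becomes

$$
A_\lambda z=\tfrac12(\sigma+i\tau)(z^Tz)\,x^*.
$$

Multiplying by $w^T$ and by $\bar z^{\,T}$, and taking imaginary parts, gives

$$
w^TA_{\lambda^*+\sigma}w+\tau\,p^Tw=0,\qquad \tau\big(\|p\|^2+3\|w\|^2\big)=2\sigma\,p^Tw.
$$

Together with Lemma 2.1, these yield the contradiction

$$
0<\tau^2\big(\|p\|^2+3\|w\|^2\big)=-2\sigma\,w^TA_{\lambda^*+\sigma}w\le0. \qquad\square
$$

## 4 Conclusion

We have proved the eigenvalue characterization in [10] from two facts. First, the Lagrangian Hessian at a **LNGM** is positive definite on the tangent hyperplane. Second, at a stationary point with a larger multiplier, the chord to the **LNGM** supplies the one remaining direction of positive curvature. The argument covers every $n\ge1$ and assumes only that a **LNGM** exists. It also shows that this point is unique.

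## Bibliography

Where an arXiv number is listed, statement numbers refer to the arXiv version.

[1] S. Adachi, S. Iwata, Y. Nakatsukasa, and A. Takeda. Solving the trust-region subproblem by a generalized eigenvalue problem. *SIAM J. Optim.*, 27(1):269–291, 2017.

[2] W. Ai, M. Zhang, and J. Yuan. New results on the local-nonglobal minimizers of the generalized trust-region subproblem. arXiv:2409.01697, 2024.

[3] W. Gander. Least squares with a quadratic constraint. *Numer. Math.*, 36(3):291–307, 1980.

[4] W. Gander, G.H. Golub, and U. von Matt. A constrained eigenvalue problem. *Linear Algebra Appl.*, 114/115:815–839, 1989.

[5] D.M. Gay. Computing optimal locally constrained steps. *SIAM J. Sci. Statist. Comput.*, 2(2):186–197, 1981.

[6] S. Lucidi, L. Palagi, and M. Roma. On some properties of quadratic programs with a convex quadratic constraint. *SIAM J. Optim.*, 8(1):105–122, 1998.

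[7] J.M. Martínez. Local minimizers of quadratic functions on Euclidean balls and spheres. *SIAM J. Optim.*, 4(1):159–176, 1994.

[8] J.J. Moré and D.C. Sorensen. Computing a trust region step. *SIAM J. Sci. Statist. Comput.*, 4(3):553–572, 1983.

[9] N. Rontsis, P.J. Goulart, and Y. Nakatsukasa. An active-set algorithm for norm constrained quadratic problems. arXiv:1906.04022, 2019.

[10] M. Salahi, A. Taati, and H. Wolkowicz. Local nonglobal minima for solving large-scale extended trust-region subproblems. *Comput. Optim. Appl.*, 66(2):223–244, 2017. arXiv:1512.07628.

[11] D.C. Sorensen. Newton's method with a model trust region modification. *SIAM J. Numer. Anal.*, 19(2):409–426, 1982.

[12] J. Wang, M. Song, and Y. Xia. On local minimizers of generalized trust-region subproblem. arXiv:2108.13729, 2021.

[13] J. Wang, M. Song, and Y. Xia. Trust-region and $p$-regularized subproblems: local nonglobal minimum is the second smallest objective function value among all first-order stationary points. arXiv:2108.07963, 2021.

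[14] J. Wang and Y. Xia. Closing the gap between necessary and sufficient conditions for local nonglobal minimizer of trust region subproblem. *SIAM J. Optim.*, 30(3):1980–1995, 2020.
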